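\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disc}{disc}
\newcommand{\ud}{\mathrm{d}}
\def\X{\mathbf{X}}
\def\K{\mathbf{K}}
\def\bfx{\mathbf{x}}
\def\bft{\mathbf{t}}
\def\bfk{\mathbf{k}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf Sequential IMSE Designs for the Noise-Free Gaussian Kernel: Pile-up on an Interval and the Cost of Space Filling in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential minimization of the integrated mean squared error (IMSE) is commonly expected to spread design points over the domain, and separation constraints are added to it as a numerical safeguard. We examine both practices for the Gaussian kernel with a fixed length scale, a known mean and noise-free observations. On an interval $[-B,B]$, for every length scale and every initial design, the exact rule eventually stops sampling near the endpoints, and its IMSE after $N$ runs exceeds the minimum by a factor exponential in $N$. When the length scale exceeds an absolute multiple of $B$, the points converge either to the alternating pair $\pm B/\sqrt2$ or to the midpoint. The factor is then $2^{N+o(N)}$ or $4^{N+o(N)}$, and both cases occur. On a cube of any dimension $d$, designs whose marginals stay away from the arcsine law lose a factor of at least $\exp(cN^{1/d})$. This covers Latin hypercube designs and all sequential designs stabilized by a separation constraint. Constraining the posterior variance instead reduces the loss to $\exp\{O(N^{1/(2d)}\log N)\}$.
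\end{abstract}

\section{Introduction}\label{sec:intro}

When a deterministic simulator is costly to run, its inputs are often chosen one at a time with the help of a Gaussian process (GP) surrogate. If the goal is accuracy over the whole domain, the standard criterion is the \emph{integrated mean squared error} (IMSE) of \citet{sacks:1989}. Its sequential version is also known as active learning Cohn (\citealt{cohn:1996}; \citealt{seo:2000}; \citealt{binois:2019}).

Let $\X_N$ be a design of $N$ points in a domain $\Omega$, and let $E(\X_N)$ be the integral of the posterior variance over $\Omega$. The next input is
\begin{align}\label{eq:rule}
\bfx_{N+1}\in\arg\max_{\bft\in\Omega}\bigl\{E(\X_N)-E(\X_N\cup\{\bft\})\bigr\}.
\end{align}
This rule costs more than sampling where the variance is largest, and much work has gone into evaluating it. \citet{zhu:2026} obtain a closed-form approximation from a Hilbert space Gaussian process (HSGP) expansion. To avoid numerical instability, they also keep each new point a fixed fraction $\gamma$ of the fill distance away from the earlier ones, which makes the design space filling. Their error bounds for the acquisition function concern Mat\'ern kernels, while their experiments include the Gaussian kernel. Two questions lie behind such work. Does the exact rule \eqref{eq:rule} produce a good design? Is the separation constraint harmless?

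The available theory is mostly reassuring. \citet{bect:2019} develop a general consistency theory for one-step rules. Rates for the maximum variance rule and its relaxations are given by \citet{vazquez:2011}, \citet{santin:2017}, \citet{wenzel:2021} and \citet{neumayer:2026}. For Sobolev kernels and doubling measures, the analogue of \eqref{eq:rule} for integration was recently shown to be rate optimal (arXiv:2612.30488).

There are also warning signs. \citet[p.~419]{sacks:1989} remarked that sequentially chosen sites tend to ``pile up''. \citet{crary:2015} review numerical evidence of coalescing points in small IMSE-optimal designs. \citet{yarotsky:2013a} showed that expected improvement with the Gaussian kernel can fail to explore for particular objective functions. Designs that favor the boundary were studied for Gaussian interpolation on an interval by \citet{platte:2005}, and arcsine marginals were proposed for computer experiments by \citet{dette:2010}. To our knowledge, the long-run behavior of \eqref{eq:rule} for the Gaussian kernel has not been determined in any dimension.

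This work answers the first question negatively on an interval and the second negatively in every dimension. All results assume the Gaussian kernel with a fixed length scale $\ell$, a known mean, noise-free data and Lebesgue measure on $[-B,B]^d$. The contributions are the following.
\begin{itemize}[leftmargin=5mm]
\item \textbf{The exact rule ($d=1$):} For every $\ell$ and every initial design, the points are not dense and the IMSE exceeds the minimum by an exponential factor. If $\ell/B$ exceeds an absolute constant, the whole sequence piles up at $\pm B/\sqrt2$ or at $0$, and the exponential rate of the loss is determined exactly.
\item \textbf{Space filling (every $d$):} The loss of an arbitrary design is bounded below in terms of the distance between its marginals and the arcsine law. The separation constraint therefore costs a factor of at least $\exp(cN^{1/d})$, whatever acquisition function it is combined with.
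\item \textbf{A remedy (every $d$):} Under the variance constraint of \citet{wenzel:2021}, every acquisition function is within a factor $\exp\{o(N^{1/d})\}$ of the best design. In particular, on an interval the maximum variance rule has exponentially smaller IMSE than the rule built to minimize IMSE.
\end{itemize}

Section~\ref{sec:setup} defines the model and the sampling rules. Section~\ref{sec:theory} states the results and explains the mechanism, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Sequential design with the Gaussian kernel}\label{sec:setup}

\subsection{Gaussian process regression}

Let $\Omega=[-B,B]^d$ and
\[
k(\bfx,\bfx')=\sigma^2\exp\Bigl(-\frac{\|\bfx-\bfx'\|_2^2}{2\ell^2}\Bigr),\qquad \beta:=B^2/\ell^2 .
\]

\paragraph{Assumption 1.} The GP has a known mean and covariance $k$, the parameters $\sigma^2$ and $\ell$ are fixed, and there is no noise or nugget.

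\medskip
For distinct points $\X_N=\{\bfx_1,\ldots,\bfx_N\}$, let $\K_N$ be the kernel matrix and $\bfk_N(\bfx)=[k(\bfx,\bfx_i)]_{i\le N}$. The posterior variance and the IMSE are
\[
P_N^2(\bfx)=P^2_{\X_N}(\bfx)=k(\bfx,\bfx)-\bfk_N^{\mathrm T}(\bfx)\K_N^{-1}\bfk_N(\bfx),\qquad
E_N=E(\X_N)=\int_\Omega P_N^2(\bfx)\,\ud\bfx .
\]
The benchmark $E_N^*$ is the infimum of $E$ over all designs of $N$ distinct points in $\Omega$. Write $\mu_N$ for the probability measure with density $P_N^2/E_N$. It records where the remaining uncertainty lies.

\paragraph{Exact rule.} Starting from $N_0$ distinct points, the exact rule takes any maximizer in \eqref{eq:rule} at each step. It is studied here for $d=1$. The acquisition function then extends continuously to the existing design points (Lemma~\ref{lem:post}), and this extension is the function that is maximized. A repeated point stands for an observation of the next derivative. Remark~\ref{rem:repeat} explains how repetitions can be avoided.

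\subsection{Stabilizing strategies}

Fix $\gamma\in(0,1]$ and let $h_N=\sup_{\bfx\in\Omega}\dist(\bfx,\X_N)$. A sequence is \emph{distance-stabilized} if
\begin{align}\label{eq:diststab}
\dist(\bfx_{N+1},\X_N)\ge\gamma h_N\qquad\text{for all }N\ge N_0 .
\end{align}
This is the $\gamma$-stabilizing strategy of \citet{zhu:2026}. A sequence is \emph{variance-stabilized} if
\begin{align}\label{eq:varstab}
P_N(\bfx_{N+1})\ge\gamma\max_{\bfx\in\Omega}P_N(\bfx)\qquad\text{for all }N\ge N_0 ,
\end{align}
which is the restriction of \citet{wenzel:2021}. In both cases the point may be chosen from the feasible set by any criterion, including the exact or the HSGP-based IMSE acquisition.

\section{Theory}\label{sec:theory}

Section~\ref{subsec:exact} treats the exact rule on an interval. Sections~\ref{subsec:space} and~\ref{subsec:remedy} treat the two stabilizing strategies in any dimension.

\subsection{The exact rule on an interval}\label{subsec:exact}

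\begin{theorem}[Every length scale]\label{thm:all}
Suppose Assumption 1 holds and $d=1$. For every $\ell>0$ and every initial design, any sequence generated by the exact rule satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\limsup_{N\to\infty}x_N^2\le B^2\bigl(1-\tfrac14e^{-8\beta}\bigr)$;
\item $N^{-1}\sum_{j\le N}|x_j+x_{j+1}|\to0$ and $N^{-1}\sum_{j\le N}\int(B^2-x^2)\,\ud\mu_j(x)\to0$;
\item $\liminf_{N\to\infty}(E_N/E_N^*)^{1/N}\ge1+c$, where $c>0$ depends only on $\beta$.
\end{enumerate}
\end{theorem}

By (ii), at most steps nearly all of the uncertainty lies next to the endpoints. By (i), the rule eventually never samples there. It alternates between two nearly opposite interior locations. For long length scales these locations can be identified.

\begin{theorem}[Pile-up]\label{thm:pile}
Suppose Assumption 1 holds and $d=1$. Consider the following two behaviors of the exact rule:
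\begin{align*}
\mathrm{(A)}\quad&|x_N|\to B/\sqrt2,\quad x_N+x_{N+1}\to0,\quad E_N/E_N^*=2^{N+o(N)};\\
\mathrm{(B)}\quad&x_N\to0,\quad E_N/E_N^*=4^{N+o(N)}.
\end{align*}
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $\ell_0$ such that, if $\ell\ge\ell_0B$, every sequence generated from any initial design satisfies {\rm(A)} or {\rm(B)}.
\item If $\ell>\sqrt2B$, then for every sufficiently large odd $N_0$, {\rm(A)} holds on a nonempty open set of initial designs of size $N_0$.
\item For every $\ell$, {\rm(B)} holds for all sufficiently large initial designs that are symmetric about $0$.
\end{enumerate}
\end{theorem}

\paragraph{Mechanism.} After many observations, the posterior errors at any two locations are almost perfectly correlated. A run at $t$ multiplies the variance at $x$ by about $(x-t)^2/(N\ell^2)$. The best $t$ is therefore close to the \emph{mean} of $\mu_N$, even when the variance there is tiny. To first order, $\mu_N$ evolves by
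\begin{align}\label{eq:akaike}
\ud\mu\ \longmapsto\ \frac{(x-\operatorname{mean}\mu)^2}{\operatorname{var}\mu}\,\ud\mu .
\end{align}
This is the map by which \citet{akaike:1959} explained the zigzag of steepest descent. It never decreases the variance of $\mu$, and it drives $\mu$ to a two-cycle supported on the endpoints. The mean of the limiting cycle depends on the start. Cycles are stable when the mean is smaller than $B/\sqrt2$ in absolute value, and unstable when it is larger (\citealt{pronzato:2006}).

The IMSE rule differs from \eqref{eq:akaike} by terms of order $1/N$. These are not summable, and they decide the limit. They push the two sampling locations slowly outward. Beyond $B/\sqrt2$, a bump of variance grows at the midpoint and throws the locations back. The proof of Theorem~\ref{thm:pile} shows that small oscillations of this kind are damped when $\ell>\sqrt2B$.

\begin{remark}\label{rem:repeat}
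The proofs of Theorem~\ref{thm:all} and Theorem~\ref{thm:pile}(i)--(ii) use the rule only through Lemma~\ref{lem:step}. That lemma is unaffected if each maximizer is moved by at most $\operatorname{var}(\mu_N)/(BN^2)$. The same conclusions therefore hold for such perturbed sequences, whose points can all be taken distinct.
\end{remark}

\subsection{The cost of space filling}\label{subsec:space}

A separation constraint prevents pile-up, but it does not remove the exponential loss. Define the discrepancy between the marginals of a design and the arcsine law by
\[
\disc(\X_N)=\max_{j\le d}\ \sup_{I}\ \Bigl|\frac{\#\{i:x_{i,j}\in I\}}{N}-\int_I\frac{\ud x}{\pi\sqrt{B^2-x^2}}\Bigr| ,
\]
where $I$ ranges over the subintervals of $[-B,B]$.

\begin{theorem}[Lower bound for arbitrary designs]\label{thm:disc}
Suppose Assumption 1 holds. There are $c,C>0$, depending only on $d$ and $\beta$, such that every design of $N\ge2$ distinct points satisfies
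\[
E(\X_N)\ge E_N^*\exp\bigl\{cN^{1/d}\disc(\X_N)^2-CN^{1/(2d)}\log N\bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor:space}
Suppose Assumption 1 holds. If $E(\X_N)\le E_N^*\exp\{o(N^{1/d})\}$, then every marginal of $\X_N$ converges to the arcsine law. For every distance-stabilized sequence and every sequence of Latin hypercube designs,
\[
\liminf_{N\to\infty}N^{-1/d}\log\bigl\{E(\X_N)/E_N^*\bigr\}>0 .
\]
\end{corollary}

The constraint \eqref{eq:diststab} is purely geometric. The corollary therefore applies to the designs produced by Algorithm 2 of \citet{zhu:2026} for every choice of the HSGP parameters.

\subsection{Error rates under variance stabilization}\label{subsec:remedy}

\begin{theorem}\label{thm:remedy}
Suppose Assumption 1 holds. Every variance-stabilized sequence satisfies
\[
E_N\le E_N^*\exp\bigl\{CN^{1/(2d)}\log N\bigr\},\qquad N\ge\max(N_0,2),
\]
where $C$ depends only on $d$, $\beta$, $\gamma$ and the initial design.
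\end{theorem}

Bounds of the form $\exp(-cN^{1/d})$ for the maximum variance rule are due to \citet{santin:2017}. Theorem~\ref{thm:remedy} compares with the best design, at a precision fine enough to separate \eqref{eq:varstab} from \eqref{eq:diststab} and, for $d=1$, from the exact rule.

\section{Discussion}\label{sec:discussion}

On an interval, the approach of candidates to existing design points can be a property of the exact IMSE criterion, and then no gain in numerical accuracy will remove it. A separation constraint stops the pile-up, but it also forbids the concentration near the boundary that efficient designs need. The variance constraint avoids both losses, and it uses only the power function that already appears in the denominator of the acquisition.

The losses are ratios of errors. Since $\log(1/E_N^*)$ is of order $N^{1/d}\log N$, a factor $\exp(cN^{1/d})$ corresponds to a number of runs of order $N/\log N$. The results are asymptotic and concern exact arithmetic, and no numerical experiments are reported. They do not describe the exact rule with a fixed positive nugget or a re-estimated length scale.

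Three questions remain open: the limit of the exact rule from general initial designs when $\ell<\ell_0B$, whether (B) occurs only on a null set of initial designs, and the behavior of the exact rule for $d\ge2$. The constant $\ell_0$ has not been computed.

\appendix

\section{The posterior variance}

By scaling, take $B=\sigma=1$. Let $\F$ be the Fock space of entire functions on $\mathbb C^d$, with
\[
\|g\|_\F^2=(\beta/\pi)^d\int_{\mathbb C^d}|g(z)|^2e^{-\beta\|z\|^2}\ud z .
\]
Its monomials are orthogonal, $\|z^\alpha\|_\F^2=\alpha!/\beta^{|\alpha|}$, and its reproducing kernel at real points is $e^{\beta\bfx\cdot\bfx'}$. Hence
\begin{align}\label{eq:fock}
P_\X^2(\bfx)=e^{-\beta\|\bfx\|^2}\sup\bigl\{|g(\bfx)|^2:\ \|g\|_\F\le1,\ g=0\text{ on }\X\bigr\},
\end{align}
where zeros are counted with multiplicity if $d=1$. By stationarity, the origin in \eqref{eq:fock} may be placed anywhere.

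Let $p_k$ be the Legendre polynomials, orthonormal for $\ud x/2$ on $[-1,1]$. There $|p_k|\le\sqrt{2k+1}$, and the leading coefficient $\chi_k$ satisfies $c2^k\le\chi_k\le2^k$. By their extremal property, every monic polynomial $\omega$ of degree $k$ and every interval $I$ of length $h$ satisfy
\begin{align}\label{eq:monic}
\int_I\omega^2\,\ud x\ge h(h/4)^{2k}.
\end{align}
In Appendices A--C, $d=1$ and $\omega_N(x)=\prod_{i\le N}(x-x_i)$. The link between Gaussian interpolation error and $\omega_N$ is known (\citealt{yarotsky:2013b}). What is needed here is the second-order term $r_N$ below.

\begin{lemma}\label{lem:post}
Uniformly over all designs of $N$ points in $[-1,1]$, with repetitions allowed, and over $x,t\in[-1,1]$, the following hold as $N\to\infty$:
\begin{align}
P_N^2(x)&\asymp\beta^N\omega_N(x)^2/N!,\label{eq:size}\\
P^2_{\X_N\cup\{t\}}(x)&=b_N(x-t)^2\{1+r_N(x,t)\}P_N^2(x).\label{eq:update}
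\end{align}
Here $Nb_N\to\beta$, and $Nr_N(x,t)=2\beta xt+a_N(x+t)+o(1)$ in $C^2([-1,1]^2)$ with $a_N=O(1)$. In particular, $E_N^*\asymp(\beta/4)^N/N!$.
\end{lemma}

\begin{proof}
Place the origin at the average $x_0$ of the design. Put $s_i=x_i-x_0$, $v=N^{-1}\sum s_i^2\le1$ and $\delta=\sqrt{\beta/N}$. A function in $\F$ that vanishes on the design has the form $G(\delta z)\prod(z-s_i)$ with $G$ entire. Its squared norm is $N!/\beta^N$ times
\[
\|G\|^2:=\int|G(\zeta)\Theta(\zeta)|^2\,\ud\varrho_N(\zeta),\qquad\Theta(\zeta)=\prod_i(1-\delta s_i/\zeta),
\]
where $\varrho_N$ is the probability measure with density proportional to $|\zeta|^{2N}e^{-N|\zeta|^2}$. Write the reproducing kernel of this norm as $S(\zeta,\bar\xi)$, so that $S$ is holomorphic and symmetric. With $\zeta=\delta(x-x_0)$ and $\xi=\delta(t-x_0)$, formula \eqref{eq:fock} gives
\begin{align}\label{eq:S}
P_N^2(x)=\frac{\beta^N}{N!}e^{-\beta(x-x_0)^2}\omega_N(x)^2S(\zeta,\zeta),\qquad
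P^2_{\X_N\cup\{t\}}(x)=\Bigl\{1-\frac{S(\zeta,\xi)^2}{S(\zeta,\zeta)S(\xi,\xi)}\Bigr\}P_N^2(x).
\end{align}

\emph{Reduction to an even norm.} Since $\sum s_i=0$, we have $\log\Theta=-\beta v/(2\zeta^2)+O(N^{-1/2})$ for $|\zeta|\ge1/10$. For large $N$, the $|\Theta|^2\varrho_N$-mass of the disc $|\zeta|<1/10$ is at most $25^{-N}N^{N+1}/N!$, which is exponentially small. On that disc, $|G|^2$ is at most a constant times its mean over any centered circle of radius at least $1/2$. Therefore
\[
\|G\|^2=\{1+O(N^{-1/2})\}\|G\|_v^2,\qquad\|G\|_v^2:=\int_{|\zeta|\ge1/10}\bigl|Ge^{-\beta v/(2\zeta^2)}\bigr|^2\ud\varrho_N .
\]
The kernel $S_v$ of $\|\cdot\|_v$ satisfies $S_v(-\zeta,-\xi)=S_v(\zeta,\xi)$.

\emph{The limiting kernel.} Write $G=e^{\beta v\zeta^2/2}H$. The weight on $|H|^2$ is then $|\exp\{\beta v(\zeta^2-\zeta^{-2})/2\}|^2$. It equals $1$ on the unit circle, where $\varrho_N$ concentrates. Circle means of $|H|^2$ increase with the radius, so $\|G\|_v\ge(1-o(1))\|H(R_N\,\cdot)\|_{H^2}$ for some $R_N\to1$, where $H^2$ is the Hardy space of the disc. For polynomials $H$ of degree at most a fixed $j$, we have $\|G\|_v=(1+o(1))\|H\|_{H^2}$.

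In the positive semidefinite order, the kernel for $H$ thus lies between $(1-o(1))\sum_{i\le j}(\zeta\bar\xi)^i$ and $(1+o(1))/(1-\zeta\bar\xi/R_N^2)$. A positive semidefinite kernel is bounded by its diagonal, and $j$ is arbitrary. Hence, uniformly for $|\zeta|,|\xi|\le1/2$,
\[
S_v(\zeta,\xi)=\frac{e^{\beta v(\zeta^2+\xi^2)/2}}{1-\zeta\xi}+o(1),\qquad S=S_v+O(N^{-1/2}).
\]
This proves \eqref{eq:size}. The order of $E_N^*$ follows from \eqref{eq:monic} and the design at the zeros of $p_N$.

\emph{Expansion.} The factor in braces in \eqref{eq:S} is symmetric and vanishes for $\zeta=\xi$. It therefore equals $(\zeta-\xi)^2Q(\zeta,\xi)$ with $Q$ holomorphic. By the maximum principle, for $|\zeta|,|\xi|\le1/4$,
\[
Q(\zeta,\xi)=(1-\zeta\xi)^{-2}+o(1),\qquad Q(-\zeta,-\xi)-Q(\zeta,\xi)=O(N^{-1/2}).
\]
By Cauchy's estimates, the linear Taylor coefficients of $Q$ are $O(N^{-1/2})$, and its quadratic part tends to $2\zeta\xi$. Substitute $\zeta=\delta(x-x_0)$ and $\xi=\delta(t-x_0)$, and absorb the constant terms into $b_N$. This gives \eqref{eq:update}.
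\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

Let $t_N=x_{N+1}$. Let $\bar x_N$ and $D_N$ be the mean and variance of $\mu_N$, and put
\[
f_N=\int(1-x^2)\,\ud\mu_N,\qquad
\Delta_N=\frac1{D_N}\int(x-\bar x_N)^3\ud\mu_N,\qquad
\kappa_N=\min_{a,b}\int(x^2-ax-b)^2\ud\mu_N .
\]
Then $\bar x_N^2=1-D_N-f_N$. Expanding the moments shows that the image of $\mu_N$ under \eqref{eq:akaike} has variance $D_N+\kappa_N/D_N$, which is Akaike's identity, and mean
\begin{align}\label{eq:mean}
\bar x_N+\Delta_N=-\bar x_N+D_N^{-1}\int(\bar x_N-x)(1-x^2)\,\ud\mu_N .
\end{align}
In particular $|\Delta_N|\le2$.

\begin{lemma}\label{lem:step}
One step of the exact rule satisfies the following, uniformly over designs as $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $t_N=\bar x_N+O(D_N/N)$ and $D_{N+1}\ge(1-C/N)D_N$.
\item If $D_N\ge c$ for a fixed $c>0$, then $\Delta_N=-2\bar x_N+O(f_N)$, $\bar x_N+\bar x_{N+1}=O(f_N+1/N)$, and
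\begin{align}\label{eq:drift}
D_{N+1}-D_N=(1+o(1))\frac{\kappa_N}{D_N}-\frac{2\beta\Delta_N^2D_N+o(1)}N .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:update}, $t_N$ minimizes $J(t)=\int(x-t)^2(1+r_N)\,\ud\mu_N$, and
\begin{align}\label{eq:foc}
-\tfrac12J'(t)=\int(x-t)\bigl\{1+r_N-\tfrac12(x-t)\partial_tr_N\bigr\}\ud\mu_N .
\end{align}
The factor in braces is positive for large $N$. So $J'(-1)<0<J'(1)$, and $J'(t_N)=0$. The same factor equals $1+r_N(t,t)+O(|x-t|/N)$. Hence $t_N-\bar x_N=O(\tilde D/N)$, where $\tilde D=\int(x-t_N)^2\ud\mu_N$, and consequently $\tilde D=D_N\{1+O(N^{-2})\}$. For $s\in[-1,1]$, Jensen's inequality gives
\[
\int(x-s)^2(x-t_N)^2\ud\mu_N\ge\bigl\{\tilde D+(t_N-s)(\bar x_N-t_N)\bigr\}^2=\tilde D^2\{1+O(1/N)\}.
\]
Since $\ud\mu_{N+1}=\{1+O(1/N)\}(x-t_N)^2\ud\mu_N/\tilde D$, taking $s=\bar x_{N+1}$ proves (a).

(b) The first two claims follow from (a) and \eqref{eq:mean}. Solve $J'=0$ to order $1/N$ and substitute in \eqref{eq:update}. This gives
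\[
D_{N+1}=D_N+\kappa_N/D_N+\Gamma(\mu_N,a_N)/N+o(1/N),
\]
where $\Gamma(\mu,a)$ is a fixed polynomial in $a$, $1/\operatorname{var}\mu$ and finitely many moments of $\mu$. The same calculation applies to any probability measure on $[-1,1]$ with variance at least $c$. These measures form a weakly compact set on which $\Gamma$ is continuous.

We evaluate $\Gamma$ when $\kappa=0$. Then $\mu$ has masses $p$ and $1-p$ at two points $z_+>z_-$. Put $H=z_+-z_-$ and $[g]=g(z_+)-g(z_-)$, and let
\[
g_1(x)=2\beta xt+a(x+t),\qquad g_2(x)=g_1(x)-(x-t)(\beta x+a/2).
\]
Let $Y=\log\{p/(1-p)\}$, and let $Y'$ be its value after the step. Up to $o(1/N)$, \eqref{eq:foc} and \eqref{eq:update} read
\[
Y+\log\frac{z_+-t}{t-z_-}+\frac{[g_2]}N=0,\qquad Y'=Y+2\log\frac{z_+-t}{t-z_-}+\frac{[g_1]}N .
\]
The function $g_1-2g_2$ equals $2\beta(x-t)^2$ plus a constant, so $a$ drops out and
\[
-Y'=Y+2\beta(2p-1)H^2/N+o(1/N).
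\]
The logarithm of the variance $D=H^2p(1-p)$ is an even function of $Y$ with derivative $1-2p$. Also $\Delta=(1-2p)H$. Hence $\Gamma=-2\beta\Delta^2D$ when $\kappa=0$.

By compactness, for each $\eps>0$ there is $C_\eps$ such that $|\Gamma+2\beta\Delta^2D|\le\eps+C_\eps\kappa$ for bounded $a$. This proves \eqref{eq:drift}.
\end{proof}

We also use the inequality of \citet{erdos:1940}. If $x_1,\ldots,x_N\in[-1,1]$ and $M=\max_{z\in[-1,1]}\prod_i2|z-x_i|$, then
\begin{align}\label{eq:ET}
N\disc(x_1,\ldots,x_N)^2\le C\log M
\end{align}
with an absolute constant $C$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) By Lemmas~\ref{lem:post} and~\ref{lem:step}(a), $E_{j+1}/E_j=(1+o(1))\beta D_j/(j+1)$. Together with \eqref{eq:size} and \eqref{eq:monic}, this gives, for any fixed $j_0\ge N_0$,
\begin{align}\label{eq:prod}
\prod_{j_0\le j<N}D_j=e^{o(N)}\int_{-1}^1\omega_N^2\,\ud x\ge4^{-N}e^{o(N)} .
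\end{align}
Suppose that $\log D_{j+1}\ge\log D_j-C/j$ for $j\ge j_0\ge1$. Then $D_j\le D_N\exp(C\sum_{j\le i<N}1/i)$, so the product is at most $(e^CD_N)^{N-j_0}$. Hence $\liminf D_N\ge e^{-C}/4$.

Lemma~\ref{lem:step}(a) supplies some such $C$. Therefore \eqref{eq:drift} applies, and it shows that any $C>8\beta$ works. Thus
\begin{align}\label{eq:Dlow}
\liminf D_N\ge e^{-8\beta}/4 .
\end{align}
Part (i) follows from $t_N^2\le1-D_N+O(1/N)$.

(ii) Choose $j_0$ so that the later points are bounded away from $\pm1$, and let $\hat\omega=\omega_N/\omega_{j_0}$. On $[1-1/N,1]$ we have $|\hat\omega|\ge c|\hat\omega(1)|$. Applying \eqref{eq:monic} to $\omega_{j_0}$ on this interval gives $\hat\omega(1)^2\le N^C\int\omega_N^2$, and the same holds at $-1$. By \eqref{eq:prod},
\[
\prod_{j_0\le j<N}(1-t_j^2)=|\hat\omega(1)\hat\omega(-1)|\le e^{o(N)}\prod_{j_0\le j<N}D_j .
\]
Since $1-t_j^2=D_j+f_j+O(1/j)$, it follows that $\sum_{j<N}\log(1+f_j/D_j)=o(N)$. Hence $\sum_{j<N}f_j=o(N)$. Finally, $t_j+t_{j+1}=O(f_j+1/j)$ by Lemma~\ref{lem:step}.

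(iii) By (i), $\liminf\disc(\X_N)$ is at least a positive constant depending on $\beta$. By \eqref{eq:size} and the bound $\max\omega_N^2\le(N+1)^2\int\omega_N^2$, we have $E_N/E_N^*\ge cM^2/N^2$. Now apply \eqref{eq:ET}.
\end{proof}

\section{Proof of Theorem~\ref{thm:pile}}

Fix $\theta\in(0,1)$ with $\theta^2>1-e^{-4}/4$. For $\beta\le1/2$, Theorem~\ref{thm:all} shows that only finitely many points lie outside $[-\theta,\theta]$. Call $\X_N$ \emph{$\eps$-balanced} if
\begin{itemize}[leftmargin=5mm]
\item at most $N^{1/4}$ of its points lie outside $[-\theta,\theta]$;
\item the set $\mathcal J=\{i:2/3\le|x_i|\le3/4\}$ has at least $(1-\eps^3)N$ elements;
\item $|\sum_{i\in\mathcal J}1/x_i|\le\eps N$.
\end{itemize}
The state of the design is summarized by
\[
z_N=2-4D_N,\qquad m_N=\mu_N([-\tfrac12,\tfrac12]),\qquad y_N=-N^{-1}\log m_N .
\]
By \eqref{eq:size}, \eqref{eq:monic} and $\omega_N^2\le4^N$, every design satisfies $0\le y_N\le5$ once $N$ is large.

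\begin{lemma}\label{lem:three}
Let $\eps$ be smaller than an absolute constant, and let $N$ be large in terms of $\eps$ and $\beta$. Then every $\eps$-balanced design satisfies
\[
\int_{|x|>1/2}(1-|x|)^2\ud\mu_N\le2N^{-4/3},\qquad\int_{|x|\le1/2}|x|\,\ud\mu_N\le13\eps m_N .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:size}, ratios of $\mu_N$-masses are comparable to ratios of integrals of $\omega_N^2$.

\emph{The endpoints.} Let $\hat\omega$ be the product of the factors $x-x_i$ with $|x_i|\le\theta$. For $x\in[1/2,1]$, consider the ratio $|x-x_i|/(1-x_i)$. It is at most $1$ for the positive points indexed by $\mathcal J$. It is at most $1-(1-x)/2$ for the negative ones, and balance forces at least $0.4N$ of these. For the remaining factors of $\hat\omega$ it is at most $1+(1-x)/(1-\theta)$. Hence, for small $\eps$,
\begin{align}\label{eq:layer}
|\hat\omega(x)|\le|\hat\omega(1)|e^{-N(1-x)/6}.
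\end{align}
On $[1-1/N,1]$ we have $|\hat\omega|\ge c|\hat\omega(1)|$. The polynomial $\omega_N/\hat\omega$ has degree $k\le N^{1/4}$ and is bounded by $2^k$. Applying \eqref{eq:monic} to it gives
\[
\mu_N([\tfrac12,1-N^{-2/3}])\le CN(8N)^{2k}e^{-N^{1/3}/3},
\]
which decays faster than any power of $N$. The left endpoint is treated in the same way. This proves the first bound.

\emph{The center.} On $[-1/2,1/2]$, the function $F(x)=\sum_{i\in\mathcal J}\log(x-x_i)^2$ satisfies $-72N\le F''\le-N$ and $|F'(0)|\le2\eps N$. So $F\ge F(0)-38\eps^2N$ for $|x|\le\eps$, and $F\le F(0)-48\eps^2N$ for $12\eps\le|x|\le1/2$. Treating the other factors, at most $\eps^3N$ in number, as above gives
\[
\mu_N(12\eps\le|x|\le\tfrac12)\le C\eps^{-1}(4/\eps)^{2\eps^3N}e^{-10\eps^2N}m_N=o(m_N).\qedhere
\]
\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Fix $\beta_1<1/2$. There is $\eps>0$ such that the following holds for each $\beta\le\beta_1$ and all $N_1$ large in terms of $\beta$. Suppose $\X_{N_1}$ is $(\eps/2)$-balanced, $z_{N_1}^2+m_{N_1}+\beta y_{N_1}\le\eps$, and the exact rule is used from then on. Then {\rm(A)} holds.
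\end{lemma}

\begin{proof}
Put $g=8\beta$. Choose $\eta\in(0,1)$ so that $\lambda=(1+3\eta)/4$ satisfies $8\beta_1\lambda<1$. In this proof the constants depend only on $\beta_1$, and $N$ is large in terms of $\eps$ and $\beta$. We drop the index $N$, mark step $N+1$ by a prime, and write $A^2=z^2+m$.

\emph{Step 1: a recursion in three variables.} Suppose $\X_N$ is $\eps$-balanced and $A\le A_0$, where $A_0$ is a small constant. Lemma~\ref{lem:three} gives
\[
f=m\{1+O(\eps)\}+O(N^{-2/3}),\qquad\int(1-x^2)^2\ud\mu=m\{1+O(\eps)\}+O(N^{-4/3}).
\]
Projecting $1-x^2$ on the linear functions shows that $\kappa$ differs from the last integral by $O(f^2)$. By Lemma~\ref{lem:step}, $\Delta^2D=4D(1-D)+O(f)$. By \eqref{eq:update} and Lemma~\ref{lem:three},
\[
m'/m=\bar x^2/D+O(\eps)=(1-m)/D-1+O(\eps).
\]
Since $1/D=2+z+z^2/2+O(|z|^3)$, these facts and \eqref{eq:drift} yield
\begin{align}
m'&=m\bigl\{1+z+z^2/2-2m+O(A^3+\eps)\bigr\},\nonumber\\
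z'&=z-b+e,\qquad b=m\{8+4z+O(A^2+\eps)\},\quad e=\frac gN\{1+O(A^2+\eps)\},\label{eq:rec}\\
y'&=y-N^{-1}\bigl\{y+z+O(|z|^3+m+\eps)\bigr\}.\nonumber
\end{align}
In particular, $b\ge4m$ and $0\le e\le2g/N$.

\emph{Step 2: a Lyapunov function.} Define
\[
U(z,m)=\frac{z^2}2+\frac{(1+\eta)z^3}{12}+8m+(2+\eta)mz,\qquad V(z,y)=y+\lambda\Bigl(zy+\frac{y^2}2\Bigr).
\]
From $(z,m)$ to $(z-b,m')$, the four terms of $U$ change by
\[
-8mz-4mz^2+32m^2,\quad-2(1+\eta)mz^2,\quad8mz+4mz^2-16m^2,\quad(2+\eta)(mz^2-8m^2),
\]
each up to $O(m(A^3+\eps))$. The sum of these is $-\eta m(z^2+8m)$. So, for small $A_0$, this change of $U$ is at most $C_1\eps m$ for a constant $C_1>0$. Adding the effect of $e$, and using $yb\ge0$ for $V$, we obtain
\begin{align*}
U'-U&\le C_1\eps m+\frac gN\Bigl\{z+\frac{1+\eta}4z^2+O(|z|^3+m+\eps)\Bigr\},\\
V'-V&\le\frac1N\Bigl\{-(y+z)-\lambda(y+z)^2+\lambda gy+O(A^2y+|z|^3+m+\eps)\Bigr\}.
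\end{align*}
Set $L=U+gV+C_1\eps z$. Since $(y+z)^2\ge z^2-2Ay$,
\[
L'-L\le-3C_1\eps m+\frac gN\Bigl\{-\frac\eta2z^2-(1-\lambda g)y+O(Ay+|z|^3+m+\eps)\Bigr\}.
\]
For small $A_0$ and large $N$, this is at most $-(g/N)\{c(z^2+y+m)-C\eps\}$. Moreover, $cA^2-C\eps\le L\le C(A^2+\beta y+\eps)$. Therefore
\begin{align}\label{eq:lyap}
L'\le(1-c\beta/N)L+C\beta\eps/N .
\end{align}

\emph{Step 3: the conditions persist.} We show by induction that $\X_N$ is $\eps$-balanced, $A_N\le A_0$ and $L_N\le C_2\eps$ for all $N\ge N_1$. Here $C_2$ is a large constant and $\eps$ is small in terms of it. The claim holds at $N_1$. Suppose it holds up to $N$. Then $A_j^2\le C\eps$ for $N_1\le j\le N$, so $A_{N+1}\le A_0$ by \eqref{eq:rec}, and $L_{N+1}\le C_2\eps$ by \eqref{eq:lyap}.

For these $j$ we have $t_j^2=1/2+O(\sqrt\eps)$, so all new indices belong to $\mathcal J$. Summing the recursion for $z$ gives $\sum_{N_1\le j\le N}m_j=O(\log N)$. By Lemma~\ref{lem:step}, $t_j+t_{j+1}=O(m_j+j^{-2/3})$. Pairing consecutive points now gives
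\[
\sum_{N_1\le j\le N}1/t_j=O(N^{1/3}).
\]
Hence $\X_{N+1}$ is $\eps$-balanced, which completes the induction.

\emph{Step 4: convergence.} Step 3 also shows that, for every $\eps'>0$, the design is $\eps'$-balanced from some time on. Steps 1 and 2 with $\eps'$ in place of $\eps$ give $\limsup A_N^2\le C\eps'$, because $\sum1/N$ diverges. Thus $D_N\to1/2$ and $f_N\to0$. Lemma~\ref{lem:step} and \eqref{eq:prod} now give (A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pile}(iii)]
For a large symmetric design, $J$ is even and $J''=2+O(1/N)$. So the next point is $0$, and the design stays symmetric. Then $\int\omega_N^2=e^{o(N)}$, and (B) follows from Lemma~\ref{lem:post}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pile}(ii)]
Here $\beta<1/2$. Take $\eps$ from Lemma~\ref{lem:trap} with $\beta_1=\beta$, and let $s>0$ be small. Take distinct points $\pm v_1,\ldots,\pm v_j$ with $1/2-2s<v_i^2<1/2-s$. By symmetry and \eqref{eq:size}, $\mu_{2j}$ tends to equal masses at $\pm1$ as $j\to\infty$.

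Add the point $\sqrt2-1$. By \eqref{eq:update}, the limiting masses are now in the ratio $(\sqrt2-1)^2:1$, which gives variance $1/2$. Thus $z_{2j+1}\to0$ and $m_{2j+1}\to0$. Comparing $\omega_{2j+1}$ near $0$ and near $\pm1$ gives $y_{2j+1}\le Cs+o(1)$. For small $s$ and large $j$, the hypotheses of Lemma~\ref{lem:trap} hold for this design and for all nearby ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pile}(i)]
Let $\beta\le1/4$ and take $\eps$ from Lemma~\ref{lem:trap} with $\beta_1=1/4$. Put $\delta_1=\min(\sqrt\eps/20,1/50)$. Let $\sigma_N$ be the empirical measure of $\X_N$, let $\nu_u$ have mass $1/2$ at each of $\pm\sqrt u$, and let $W$ be the Wasserstein-1 distance.

\emph{Step 1: designs close to a symmetric pair.} There is an absolute $\rho>0$ with the following property. If $N$ is large and $W(\sigma_N,\nu_u)\le\rho$ for some $u\in[0,1]$, then
\begin{enumerate}[label=(\alph*)]
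\item $u<1/2+\delta_1$;
\item if $u\le1/2-\delta_1$, then $\int(1-x^2)^2\ud\mu_N=O(N^{-4/3})$;
\item if $|u-1/2|\le\delta_1$, then $\X_N$ is $(\eps/2)$-balanced.
\end{enumerate}
Claim (c) follows from the definition of balance and Theorem~\ref{thm:all}(i). For the others, note that along any sequence of designs with $N\to\infty$ and $\sigma_N\to\nu_u$,
\[
N^{-1}\log\int_I\omega_N^2\,\ud x\to\max_{x\in I}\log|x^2-u|
\]
for each closed interval $I$ of positive length. The upper bound follows by truncating the logarithm from below. For the lower bound, integrate near a maximizer and apply \eqref{eq:monic} to the $o(N)$ zeros that are not close to $\pm\sqrt u$. By compactness, $N^{-1}\log\mu_N(I)$ is therefore within any prescribed tolerance of
\[
\log\frac{\max_{x\in I}|x^2-u|}{\max(u,1-u)}
\]
once $\rho$ is small and $N$ is large, uniformly in $u$.

If $u\ge1/2+\delta_1$, this makes $\mu_N(|x|\ge1/10)$ exponentially small. Then $D_N\le1/100+o(1)$, which contradicts \eqref{eq:Dlow} and proves (a). If $u\le1/2-\delta_1$, it makes $\mu_N([-\theta,\theta])$ exponentially small. On $[\theta,1]$ every factor of $\hat\omega$ satisfies $|x-x_i|/(1-x_i)\le1-(1-x)/2$, so \eqref{eq:layer} holds there. The endpoint argument of Lemma~\ref{lem:three} then gives (b).

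\emph{Step 2: quiet times.} Fix an absolute $\delta\le\delta_1$ and an integer $K\ge2$ with $\sqrt\delta+4/K<\rho$. Choose $\ell_0\ge2$ so large that $\beta\le\ell_0^{-2}$ implies $9\beta\log K\le\delta/4$ and $5\beta\le\eps/3$. Call $N$ \emph{quiet} if the oscillation of $D_j$ over $N/K\le j\le N$ is at most $\delta$.

Let $N$ be large and quiet, and put $u=1-D_N$. By Theorem~\ref{thm:all}(ii) and $t_j^2=1-D_j-f_j+O(1/j)$, we have $W(\sigma_{N'},\nu_u)\le\rho$ for all $N'\in[N/2,N]$. Suppose $|u-1/2|\le\delta_1$. By Theorem~\ref{thm:all}(ii) we may choose such an $N'$ with $f_{N'}=o(1)$. Then $m_{N'}\le4f_{N'}/3$, $z_{N'}^2\le64\delta_1^2\le\eps/3$ and $\beta y_{N'}\le\eps/3$. By (c) and Lemma~\ref{lem:trap}, (A) holds.

Assume from now on that (A) fails. By (a), every large quiet $N$ then has $u<1/2-\delta_1$. By (b), $\kappa_N=o(1/N)$ and $f_N=o(1)$. Hence \eqref{eq:drift} gives, for every large quiet $N$,
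\begin{align}\label{eq:free}
D_N>\tfrac12,\qquad D_{N+1}-D_N=-\frac{8\beta D_N(1-D_N)+o(1)}N .
\end{align}

\emph{Step 3: all large times are quiet.} By \eqref{eq:drift}, the decreases of $D_j$ within a late window $[K^i,K^{i+1}]$ total at most $9\beta\log K\le\delta/4$. A window with oscillation above $\delta/2$ therefore raises $D_j$ by at least $\delta/4$. Since $D_j\le1$, there are arbitrarily late windows with oscillation at most $\delta/2$.

Start at the end of such a window. As long as the times are quiet, \eqref{eq:free} gives $|D_{N+1}-D_N|\le3\beta/N$. The oscillation over the next window is then at most $\delta/2+4\beta\log K\le\delta$. By induction, all later times are quiet.

Thus \eqref{eq:free} holds for all large $N$. Suppose that $D_N\le1-s$ at arbitrarily large times, for some $s>0$. From such a time on, $D_N$ would decrease by at least $3\beta s/N$ at each step, contradicting $D_N>1/2$. Hence $D_N\to1$ and $t_N\to0$, and \eqref{eq:prod} gives (B).
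\end{proof}

\section{Proofs of Theorems~\ref{thm:disc} and~\ref{thm:remedy} and Corollary~\ref{cor:space}}

Now $d$ is arbitrary, $n=N^{1/d}$, and constants depend on $d$ and $\beta$. It suffices to prove the theorems for large $N$. For multi-indices $\alpha$, put
\[
\Lambda_k=\min\{1,(\beta/4)^k/k!\},\qquad\lambda_\alpha=\prod_j\Lambda_{\alpha_j},\qquad p_\alpha(\bfx)=\prod_jp_{\alpha_j}(x_j),\qquad\psi_\alpha=\lambda_\alpha^{1/2}p_\alpha .
\]
The sequence $\Lambda_k$ is nonincreasing, $\Lambda_k\asymp(\beta/4)^k/k!$, and $\Lambda_k/\Lambda_{k+1}\asymp k+1$. Let $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ be the ordered values of $\lambda_\alpha$.

\begin{lemma}\label{lem:leg}
We have $\|\psi_\alpha\|_\F\le C$. In the expansion $e^{\beta\bfx\cdot\bfx'}=\sum T_{\alpha\alpha'}p_\alpha(\bfx)p_{\alpha'}(\bfx')$, the diagonal coefficients satisfy $T_{\alpha\alpha}\le C\lambda_\alpha$.
\end{lemma}

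\begin{proof}
Both claims factor over the coordinates, so take $d=1$. The zeros of $p_k$ are symmetric and lie in $[-1,1]$. The coefficient of $z^{k-2j}$ in $p_k/\chi_k$ is therefore at most $\binom{\lfloor k/2\rfloor}j$ in absolute value. Hence
\[
\|p_k\|_\F^2\le\chi_k^2\sum_j\binom{\lfloor k/2\rfloor}j^2\frac{(k-2j)!}{\beta^{k-2j}}\le\frac{\chi_k^2k!}{\beta^k}\sum_j\frac{\beta^{2j}}{j!^2}\le\frac C{\Lambda_k}.
\]
Rodrigues' formula gives $\int gp_k\,\ud x/2=\mathbb E\,g^{(k)}(\xi)/(\chi_kk!)$, where $\xi$ has density proportional to $(1-x^2)^k$. Applying it in both variables, with an independent copy $\xi'$, gives
\[
T_{kk}=\frac{\beta^k}{\chi_k^2k!}\,\mathbb E\Bigl[e^{\beta\xi\xi'}\sum_j\binom kj\frac{(\beta\xi\xi')^j}{j!}\Bigr]
\le C\Lambda_k\,\mathbb E\,e^{\sqrt{k\beta}(|\xi|+|\xi'|)} .
\]
The last expectation is bounded, because the density of $\xi$ is at most $C\sqrt{k+1}\,e^{-kx^2}$.
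\end{proof}

\begin{lemma}\label{lem:count}
Let $\tau=\log(1/\lambda_{(N+1)})$. Then $\tau\asymp n\log N$, and for $0\le w\le\tau/2$,
\begin{align*}
\#\{\alpha:\lambda_\alpha>e^w\lambda_{(N+1)}\}&\ge N-Cn^{d-1}(1+w/\log N),\\
\#\{\alpha:\lambda_\alpha\ge e^w\lambda_{(N+1)}\}&\le N-cn^{d-1}w/\log N\qquad\text{if }w\ge C\log N .
\end{align*}
\end{lemma}

\begin{proof}
Stirling's formula gives $\log(1/\lambda_\alpha)=|\alpha|\log|\alpha|+O(|\alpha|)$, and hence the order of $\tau$. It remains to count the indices with $\log(1/\lambda_\alpha)$ between $\tau-w$ and $\tau$.

Each such index has a largest coordinate of order $n$, and increasing that coordinate by one raises $\log(1/\lambda_\alpha)$ by at least $c\log N$. There are $O(n^{d-1})$ choices of the other coordinates. So there are at most $Cn^{d-1}(1+w/\log N)$ such indices.

Conversely, on each of at least $cn^{d-1}$ lines parallel to the first axis, $\log(1/\lambda_\alpha)$ starts below $\tau/2$ and passes $\tau$ in steps of size $O(\log N)$. If $w\ge C\log N$, at least $cn^{d-1}w/\log N$ values therefore lie strictly between $\tau-w$ and $\tau$.
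\end{proof}

The next lemma uses the classical maximal volume argument.

\begin{lemma}\label{lem:vol}
Let $\X$ consist of $N$ distinct points, and put $\bar E=C(N+1)^2E(\X)$ with $C$ large. There is a set $\mathcal A$ of $N$ indices such that $(\psi_a)_{a\in\mathcal A}$ is a basis of the functions on $\X$, and for every $\alpha\notin\mathcal A$,
\begin{align}\label{eq:vol}
\psi_\alpha=\sum_{a\in\mathcal A}c_{\alpha a}\psi_a\ \text{ on }\X,\qquad|c_{\alpha a}|\le1,\qquad\lambda_\alpha+\sum_{a\in\mathcal A}c_{\alpha a}^2\lambda_a\le\bar E .
\end{align}
In particular, $\lambda_{(N+1)}\le\bar E$. For large $N$, every $a\in\mathcal A$ has $a_1<2N$.
\end{lemma}

\begin{proof}
Choose $\mathcal A$ to maximize $|\det(\psi_a(\bfx_i))|$. The maximum is positive, and it is attained because $\max_\Omega|\psi_\alpha|\to0$. Cramer's rule gives $|c_{\alpha a}|\le1$. The function $\psi_\alpha-\sum c_{\alpha a}\psi_a$ vanishes on $\X$ and has Fock norm at most $C(N+1)$. Inserting it in \eqref{eq:fock} and integrating gives the last inequality in \eqref{eq:vol}. One of the $N+1$ largest $\lambda_\alpha$ has its index outside $\mathcal A$, so $\lambda_{(N+1)}\le\bar E$.

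Suppose $a=(k,a')\in\mathcal A$ with $k\ge2N$. Let $q$ be the remainder of $p_k$ modulo $\prod_i(z-x_{i,1})$. Hermite's integral formula on the circle $|z|=3$ gives $|q|\le C8^k$ on $[-1,1]$, and the Legendre coefficients of $q$ obey the same bound. On $\X$, the function $\psi_a$ is thus a combination of the $\psi_{(j,a')}$ with $j<N$. The coefficients are at most
\[
C8^k(\Lambda_k/\Lambda_j)^{1/2}\le C^k/\sqrt{(k-N)!}
\]
in absolute value, which is below $1/N$ for large $N$. By linearity of the determinant, this contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remedy}]
We compare determinants, as is customary for greedy algorithms (\citealt{devore:2013}). Let $v_\alpha=\prod_j(1+\alpha_j)^2$, so that $\sum1/v_\alpha<\infty$. By Lemma~\ref{lem:leg} and the Cauchy--Schwarz inequality, $e^{\beta\bfx\cdot\bfx'}$ is dominated in the positive semidefinite order by $C\sum v_\alpha\lambda_\alpha p_\alpha(\bfx)p_\alpha(\bfx')$. For any set $\mathcal A$ of $N$ indices,
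\[
\prod_{a\in\mathcal A}\lambda_a\le\prod_{j\le N}\lambda_{(j)}\prod_{a\in\mathcal A}\min(1,\lambda_a/\lambda_{(N)}).
\]
The Cauchy--Binet formula and Hadamard's inequality then give
\[
\det\K_N\le\Bigl\{CN\sum_\alpha v_\alpha\max_\Omega p_\alpha^2\,\min(1,\lambda_\alpha/\lambda_{(N)})\Bigr\}^N\prod_{j\le N}\lambda_{(j)}\le N^{CN}\prod_{j\le N}\lambda_{(j)} .
\]
The last step uses $\lambda_\alpha\le e^{-|\alpha|}\lambda_{(N)}$ for $|\alpha|\ge Cn$.

Let $s_j=\max_\Omega P_j^2$, which is nonincreasing. Lemma~\ref{lem:vol} gives $s_j\ge c\lambda_{(j+1)}/(j+1)^2$. Put $r=\lceil N/\sqrt n\rceil$. By \eqref{eq:varstab}, with constants now depending also on $\gamma$ and the initial design,
\[
\det\K_N=\prod_{j<N}P_j^2(\bfx_{j+1})\ge c\gamma^{2N}\prod_{j<N}s_j\ge N^{-CN}s_N^r\prod_{j\le N-r}\lambda_{(j)} .
\]
Hence $s_N\le N^{CN/r}\lambda_{(N-r+1)}$. Take $w$ to be a large multiple of $\sqrt n\log N$ in the second bound of Lemma~\ref{lem:count}. This gives $\lambda_{(N-r+1)}\le e^w\lambda_{(N+1)}$, and therefore
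\begin{align}\label{eq:opt}
c\lambda_{(N+1)}/N^2\le E_N^*\le E_N\le2^ds_N\le\lambda_{(N+1)}\exp(C\sqrt n\log N).
\end{align}
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
By symmetry it suffices to treat the first coordinate. Let $M=\max_{z\in[-1,1]}\prod_i2|z-x_{i,1}|$ and $w=\log(\bar E/\lambda_{(N+1)})\ge0$. We claim that
\begin{align}\label{eq:claim}
\log M\le Cn^{d-1}(w+\log N).
\end{align}
Applying \eqref{eq:opt} to one fixed variance-stabilized sequence gives $w\le\log\{E(\X_N)/E_N^*\}+C\sqrt n\log N$. So \eqref{eq:claim} and \eqref{eq:ET} prove the theorem. Since $M\le4^N$, we may assume $w\le n$.

\emph{A rescaled basis.} Take $\mathcal A$ from Lemma~\ref{lem:vol}, and put
\[
\phi_\alpha=\psi_\alpha/\max(\lambda_\alpha,\bar E)^{1/2},\qquad\mathcal V=\{\alpha:\lambda_\alpha>\bar E\}.
\]
By \eqref{eq:vol}, $\mathcal V\subset\mathcal A$, and on $\X_N$ every $\phi_\alpha$ has coordinates bounded by $1$ in the basis $(\phi_a)_{a\in\mathcal A}$. For $\alpha\in\mathcal V$ we have $\phi_\alpha=p_\alpha$.

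Fix $z\in[-1,1]$. Multiplication by $z-x_1$ on the functions on $\X_N$ has determinant $\prod_i(z-x_{i,1})$. Write its matrix so that row $a$ holds the coordinates of $(z-x_1)\phi_a$. By the three-term recurrence and $a_1<2N$, this function is a combination of at most three $\phi_\alpha$ with coefficients $O(\sqrt N)$. Every row therefore has Euclidean norm at most $CN$.

\emph{Most rows are known exactly.} The set $\mathcal V$ meets $O(n^{d-1})$ lines parallel to the first axis, each in a segment $0\le\alpha_1\le k$ with $k<N$. On such a line, the rows with $\alpha_1<k$ form the $k\times(k+1)$ matrix of the Legendre recurrence at $z$. Its null vector is $(p_0(z),\ldots,p_k(z))$, and the minor omitting the first column is $\pm1/\chi_k$. These rows thus span a parallelepiped of volume
\[
\chi_k^{-1}\Bigl\{\sum_{j\le k}p_j(z)^2\Bigr\}^{1/2}\le CN2^{-k}.
\]
Let $R$ be the number of all other rows. It equals $N-|\mathcal V|$ plus the number of lines, so $R\le Cn^{d-1}(1+w/\log N)$ by Lemma~\ref{lem:count}. Hadamard's inequality for blocks of rows gives
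\[
\prod_i|z-x_{i,1}|\le2^{-(N-R)}(CN)^{2R},
\]
which proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:space}]
The first claim is immediate from Theorem~\ref{thm:disc}. Under \eqref{eq:diststab}, the points $\bfx_{N_0+1},\ldots,\bfx_N$ are at least $\gamma h_N\ge c\gamma N^{-1/d}$ apart. By a volume count, the fraction of points with first coordinate in $[1-s,1]$ is at most $C\gamma^{-d}s+o(1)$. For a Latin hypercube design this fraction is $s/2+o(1)$. The arcsine mass of the same interval is at least $c\sqrt s$. Taking $s$ small gives $\liminf\disc(\X_N)>0$ in both cases, and Theorem~\ref{thm:disc} applies.
\end{proof}

\end{document}
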